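\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\vx}{{\bf x}}
\newcommand{\va}{{\bf a}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vz}{{\bf z}}
\newcommand{\vf}{{\bf f}}
\newcommand{\vh}{{\bf h}}
\newcommand{\vg}{{\bf g}}
\newcommand{\veps}{\bm\varepsilon}
\newcommand{\vnu}{\bm\nu}
\newcommand{\vxi}{\bm\xi}
\newcommand{\T}{{\rm T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

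\begin{document}

\title{Linear Convergence of Real Kaczmarz Phase Retrieval\\ on a White Gaussian Delay Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery guarantees for Kaczmarz phase retrieval usually draw on new randomness in every iteration, either a new sensing vector or a new random row index. Neither is available when the magnitudes of a convolution are processed in the order in which they arrive. Each sensing vector is then a shift of the previous one, and each input sample is reused $n$ times. We prove linear convergence of the unmodified iteration in this setting, for white Gaussian input and any fixed real signal of large dimension $n$.

First, with probability at least $1-n^{-10}-\delta\,{\rm polylog}(n)$, one sweep over $O(n\log^2 n)$ measurements halves the error of every point within relative distance $\delta$ of the signal. The point may depend on the data, so the same record can be swept repeatedly. The bound is stable under small adversarial noise. Second, on a noiseless stream the iteration almost surely converges from all initial points. After a finite transient, which we do not bound, its rate is at least $c/(n\log n)$ per step, within one logarithm of the rate for fresh data. Third, with a streaming spectral initialization, $n\,{\rm polylog}(n)+O(n\log n\log(1/\theta))$ noiseless measurements give relative error $\theta$ with probability $0.99$, in one pass and with $O(n)$ memory. No assumption is made on the spectrum of the signal. The main tool is a restricted isometry property for the inverse of the triangular part of a random Toeplitz Gram matrix.
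\end{abstract}

\section{Introduction}

In real phase retrieval, an unknown vector $\vx^*\in\mathbb{R}^n$ is to be found from
\begin{equation}\label{model}
y_t=\left|\va_t^\T\vx^*\right|+\nu_t,\qquad t=1,2,\ldots,
\end{equation}
where the sensing vectors $\va_t$ are known and $\nu_t$ is noise. The global sign cannot be identified, so the error is measured by
$$
\dist(\vx,\vx^*):=\min\left(\|\vx-\vx^*\|,\|\vx+\vx^*\|\right).
$$
The Kaczmarz method \cite{wei} is among the simplest solvers. It reads one measurement at a time and projects the estimate onto the nearer of the two hyperplanes that the measurement allows. A step costs $O(n)$ operations, and there is no step size to tune.

\subsection{Motivation}

The method is easiest to analyze under the \emph{independence assumption}, that the current sensing vector is independent of the current estimate. Li, Jiao and Gu \cite{ljg} asked whether linear convergence survives when data are reused and this assumption fails. They treated a finite pool of independent Gaussian vectors, and they named adaptive filtering as another field in which the question arises.

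In adaptive filtering the reuse is of a stronger kind, because it is built into the sensing vectors.

\begin{defi}[White Gaussian delay line]\label{def}
Let $u_t$, $t\in\mathbb{Z}$, be independent standard Gaussian variables. The sensing vectors are
$$
\va_t=(u_t,u_{t-1},\ldots,u_{t-n+1})^\T,
$$
and they are processed in the order $t=1,2,\ldots$
\end{defi}

Now \eqref{model} describes a channel with impulse response $\vx^*$, driven by a known input and observed through a magnitude detector. This is a natural setting for an online solver. However, only one of the $n$ entries of $\va_t$ is new, and the others have already shaped the estimate. There is also no random row index over which to average.

The missing signs make this dependence a real obstacle. A step with a correct sign never increases the error, but a step with a wrong sign can. One must rule out that wrong signs cause further wrong signs and sustain themselves. We do so in this paper.

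\subsection{Related Works}

\subsubsection{Kaczmarz phase retrieval with fresh measurements}

Li, Gu and Lu \cite{lgl} found the high-dimensional dynamics when every step uses a new independent vector. In the same setting, Tan and Vershynin \cite{tv2} proved convergence from an arbitrary initial point, with a transient of $O(n\log n)$ steps when the initial norm is bounded.

\subsubsection{Kaczmarz phase retrieval with a finite pool}

Local linear convergence with $O(n)$ reused measurements is studied in \cite{tv1,jg,ljg}, and for complex signals in \cite{hw}. In these works the rows are independent, and each iteration selects one at random. We borrow from \cite{ljg} the idea of controlling all possible sets of wrong signs at once. Its other main step, averaging over the row index, is not available here.

\subsubsection{Convolutional phase retrieval}

Qu, Zhang, Eldar and Wright \cite{qu} recover a complex signal from the magnitudes of a random cyclic convolution, using a spectral initialization and batch gradient descent. Their sample bound is $n\,{\rm polylog}(n)$ times the peak-to-average ratio of the power spectrum of the signal. That ratio can be as large as $n$. Their method stores the whole record and reads it in every iteration.

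\subsubsection{Adaptive filters and structured random matrices}

When the signs are known, our iteration is the normalized LMS filter. Exact analyses of LMS on a delay line exist for short filters \cite{ff,dp}. The energy identity and the small-gain viewpoint used below come from Sayed and Rupp \cite{sr}. Writing a Kaczmarz sweep as a triangular system is classical, see \cite{oz}.

Restricted isometry is known for partial Fourier matrices \cite{rv} and partial random circulant matrices \cite{kmr}. We need it for the inverse of a triangular matrix whose entries are quadratic in the input. Our proof uses the Fourier estimate of \cite{rv}. It also uses the idea that a random Toeplitz matrix is almost local in frequency, which appears in the work of Sen and Vir\'ag \cite{sv}.

\subsection{Main Contribution}

To our knowledge, we give the first recovery guarantees for Kaczmarz phase retrieval on a delay line. They concern the model of Definition \ref{def}, a fixed but arbitrary real signal, and large $n$.
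\begin{enumerate}
\item Theorem \ref{thm1} shows that one sweep over $O(n\log^2n)$ measurements halves the error on a whole neighborhood of the signal, up to a noise term. The neighborhood has relative radius $1/{\rm polylog}(n)$.
\item Theorem \ref{thm2} treats a noiseless stream. Almost surely, every trajectory makes only finitely many sign errors and then coincides with the filter that knows the signs. From the neighborhood above, the last sign error occurs within $O(n\log^3n)$ steps with high probability.
\item Theorem \ref{thm3} adds an initialization. The result is a one-pass solver for noiseless real convolutional phase retrieval, with $O(n)$ memory and a nearly linear number of measurements, whatever the spectrum of the signal.
\end{enumerate}
The key is Lemma \ref{lem-sparse}. It says that disturbances injected at a sparse set of times return almost none of their energy to that set, although the projections in between depend on the same samples.

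\subsection{Organization}

Section 2 describes the algorithm and its error recursion. Section 3 states and proves the theorems, and Section 4 concludes. The lemmas are proved in Section 5.

\section{Preliminary}

We write $c,C$ for positive absolute constants that may change between lines. Numbered constants are fixed. The dimension $n$ is always larger than an absolute constant. For matrices, $\|\cdot\|$ is the operator norm, and $X_{\cS\cS}$ is the principal submatrix on $\cS$. Let $\mathcal F_t$ be the $\sigma$-field generated by $(u_k)_{k\le t}$. By scaling, all proofs assume $\|\vx^*\|=1$.

\subsection{Phase Retrieval via the Kaczmarz Method}

With $\sgn(0):=1$, the iteration is
\begin{equation}\label{iter}
\vx_t=\vx_{t-1}+\frac{y_t\sgn(\va_t^\T\vx_{t-1})-\va_t^\T\vx_{t-1}}{\|\va_t\|^2}\,\va_t .
\end{equation}
Fix one of the two signs of $\vx^*$ and put
$$
\ve_t:=\vx_t-\vx^*,\quad z_t:=\va_t^\T\vx^*,\quad \varepsilon_t:=\va_t^\T\ve_{t-1},\quad
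w_t:=y_t\sgn(\va_t^\T\vx_{t-1})-z_t .
$$
Let $\Pi_t:=I-\va_t\va_t^\T/\|\va_t\|^2$ and $\Phi_{t,k}:=\Pi_t\cdots\Pi_{k+1}$, with $\Phi_{t,t}=I$. Then
\begin{equation}\label{rec}
\ve_t=\Pi_t\ve_{t-1}+\frac{w_t}{\|\va_t\|^2}\,\va_t .
\end{equation}
The two terms are orthogonal, so
\begin{equation}\label{energy}
\|\ve_t\|^2=\|\ve_{t-1}\|^2+\frac{w_t^2-\varepsilon_t^2}{\|\va_t\|^2}.
\end{equation}
This identity holds for the linear recursion \eqref{rec} with any driving sequence $(w_t)$.

Step $t$ is called \emph{wrong} if $|z_t|\sgn(\va_t^\T\vx_{t-1})\ne z_t$. Since $\va_t^\T\vx_{t-1}=z_t+\varepsilon_t$,
\begin{equation}\label{wrong}
|z_t|\le|\varepsilon_t|\quad\text{at every wrong step}.
\end{equation}
Moreover,
\begin{equation}\label{split}
w_t=-2z_t\,\mathbb{I}_{\{t\text{ is wrong}\}}+\nu'_t,\qquad |\nu'_t|=|\nu_t|.
\end{equation}

\subsection{Finite Record and Infinite Stream}

On an infinite stream, \eqref{iter} is run for all $t\ge1$. On a finite record of $m$ measurements, the steps $t=1,\ldots,m$ form a \emph{sweep}, which may be repeated.

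A sweep has a matrix form. Let $A$ have rows $\va_1^\T,\ldots,\va_m^\T$, and write
$$
G:=\frac1nAA^\T=L+D+L^\T,\qquad B:=D+L,
$$
with $D$ diagonal and $L$ strictly lower triangular. If $\xi_t:=(w_t-\varepsilon_t)/G_{tt}$, then $\ve_t=\ve_0+\frac1n\sum_{l\le t}\xi_l\va_l$. Hence $\veps=A\ve_0+L\vxi$ and $D\vxi=\vw-\veps$, which gives
\begin{equation}\label{matrix}
B\vxi=\vw-A\ve_0,\qquad \veps=K\vw+DB^{-1}A\ve_0,\qquad K:=I-DB^{-1}.
\end{equation}
The matrix $K$ is strictly lower triangular. By \eqref{rec}, $K_{kl}=\va_k^\T\Phi_{k-1,l}\va_l/\|\va_l\|^2$ for $k>l$. In particular, the matrix $K$ of a subinterval of steps is the corresponding principal submatrix.

\subsection{Initialization}

Spectral initialization \cite{njs,cls} can be carried out on the stream by a block power method, as in streaming PCA \cite{mcj}. Take $k:=1+\lceil\log n\rceil$ intervals $\mathcal I_1,\ldots,\mathcal I_k$ of $T$ consecutive times, separated by gaps of length $n$. Define
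$$
W_j:=\frac1{2T}\sum_{t\in\mathcal I_j}y_t^2\left(\va_t\va_t^\T-I\right).
$$
The product of $W_j$ with a vector can be accumulated as the data arrive, without forming the matrix. Therefore Algorithm \ref{alg} stores $O(n)$ numbers and performs $O(n)$ operations per measurement.

\begin{algorithm}[t]
\caption{One-pass phase retrieval on a delay line.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The stream $(u_t,y_t)$ and a block length $T$.
\STATE Draw $\vv_0\sim\mathcal N(0,I)$ independently of the stream.
\STATE For $j=1,\ldots,k$, accumulate $\vv_j=W_j\vv_{j-1}$ during $\mathcal I_j$.
\STATE Set $\vx_0=\hat\rho\,\vv_k/\|\vv_k\|$, where $\hat\rho^2=T^{-1}\sum_{t\in\mathcal I_1}y_t^2$.
\STATE Run \eqref{iter} from $\vx_0$ on the measurements that follow.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Kaczmarz Method on a Delay Line}

From now on,
$$
m_0:=2n\left\lceil C_0\log^2n\right\rceil,\qquad m:=200^2\,m_0,
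$$
where $C_0$ is the constant of Lemma \ref{lem-lin} below. In all three theorems, $\vx^*\in\mathbb{R}^n\setminus\{0\}$ is fixed and the sensing vectors follow Definition \ref{def}.

\begin{thm}[Finite record]\label{thm1}
There is an absolute constant $C_1$ such that, for every $\delta>0$, the following holds with probability at least
$$
1-n^{-10}-\delta\log^{C_1}n .
$$
Simultaneously for all $\vx_0\in\mathbb{R}^n$ and all noise vectors $\vnu\in\mathbb{R}^m$ that satisfy
$$
\dist(\vx_0,\vx^*)+\|\vnu\|/\sqrt n\le\delta\|\vx^*\|,
$$
the iterates \eqref{iter} obey
\begin{align}
\max_{t\le m}\dist(\vx_t,\vx^*)&\le 9\dist(\vx_0,\vx^*)+9\|\vnu\|/\sqrt n,\label{stay}\\
\dist(\vx_m,\vx^*)&\le\tfrac12\dist(\vx_0,\vx^*)+10\|\vnu\|/\sqrt n.\label{halve}
\end{align}
\end{thm}

\begin{rem}
Both $\vx_0$ and $\vnu$ may be functions of the input, so the theorem applies again when the record is reused. Suppose that $\dist(\vx_0,\vx^*)\le\delta\|\vx^*\|/2$ and $\|\vnu\|/\sqrt n\le\delta\|\vx^*\|/40$. By induction, on the same event, the error after $j$ sweeps is at most
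$$
2^{-j}\dist(\vx_0,\vx^*)+20\|\vnu\|/\sqrt n\qquad\text{for every }j.
$$
\end{rem}

\begin{rem}
The theorem is informative when $\delta$ is small compared with $\log^{-C_1}n$. We have not optimized $C_1$, and the proof gives a value of several hundred. This exponent affects the radius and the cost of initialization. It does not enter the sweep length or the rate.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm1}]
There are four steps. Step 1 fixes a good event, and the rest is deterministic. Step 2 bounds the energy of the wrong steps as long as they are few. Step 3 shows that they remain few. Step 4 derives the contraction.

{\bf Step 1)} We use two lemmas, neither of which involves $\vx^*$.

\begin{lem}\label{lem-lin}
If $C_0$ is a large enough absolute constant, then $\|\Phi_{m_0,0}\|\le1/n$ with probability at least $1-n^{-20}$.
\end{lem}

\begin{lem}\label{lem-sparse}
There is an absolute constant $C_2$ such that, with $s:=\lfloor n/\log^{C_2}n\rfloor$ and with probability at least $1-n^{-20}$,
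$$
\tfrac23\le G_{tt}\le\tfrac43\quad(1\le t\le m),\qquad
\max_{\cS\subset\{1,\ldots,m\},\ |\cS|\le s}\|K_{\cS\cS}\|\le\tfrac14 .
$$
\end{lem}

They are proved in Appendices \ref{app-lin} and \ref{app-sparse}. Let $\tau:=4\delta\sqrt{n/s}$, and split $\{1,\ldots,m\}$ into $200^2$ consecutive pieces of length $m_0$. The good event is that
\begin{itemize}
\item[(i)] the conclusions of Lemma \ref{lem-sparse} hold;
\item[(ii)] the product of the $\Pi_t$ over each piece has norm at most $1/n$;
\item[(iii)] fewer than $s/2$ indices $t\le m$ have $|z_t|\le\tau$.
\end{itemize}
Each $z_t$ is standard Gaussian. By Markov's inequality, (iii) fails with probability at most $2m\tau/s\le\delta\log^{C_1}n$ for a suitable $C_1$. By stationarity, (i) or (ii) fails with probability at most $n^{-10}$.

The event does not depend on the sign of $\vx^*$, so we may assume $\|\ve_0\|=\dist(\vx_0,\vx^*)$. Put
$$
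\rho:=\left(\|\ve_0\|^2+\|\vnu\|^2/n\right)^{1/2}\le\delta .
$$

{\bf Step 2)} Let $\veps':=K\vnu'+DB^{-1}A\ve_0$. This is the sequence $\veps$ for the linear recursion started at $\ve_0$ and driven by $\vnu'$ alone. Summing \eqref{energy} for that recursion gives
$$
\|\veps'\|^2\le\tfrac43\left(n\|\ve_0\|^2+\tfrac32\|\vnu\|^2\right)\le2n\rho^2 .
$$
Let $\cS_t$ be the set of wrong steps up to time $t$. Since $K$ is lower triangular, \eqref{split} and \eqref{matrix} give
$$
\veps_{\cS_t}=-2K_{\cS_t\cS_t}\vz_{\cS_t}+\veps'_{\cS_t}.
$$
If $|\cS_t|\le s$, then \eqref{wrong} and (i) imply $\|\vz_{\cS_t}\|\le\|\veps_{\cS_t}\|\le\frac12\|\vz_{\cS_t}\|+\|\veps'\|$. Thus
\begin{equation}\label{gain}
\|\vz_{\cS_t}\|^2\le8n\rho^2\qquad\text{whenever }|\cS_t|\le s .
\end{equation}

{\bf Step 3)} Suppose that $|\cS_t|=s$ for some $t\le m$. By (iii),
$$
\|\vz_{\cS_t}\|^2>s\tau^2/2=8n\delta^2,
$$
which contradicts \eqref{gain}. As $|\cS_t|$ grows by at most one per step, $|\cS_m|<s$. So \eqref{gain} holds at $t=m$, and \eqref{split} yields $\|\vw\|\le(2\sqrt8+1)\sqrt n\,\rho$. Together with (i) and \eqref{energy}, this gives
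\begin{equation}\label{total}
\sum_{t=1}^m\frac{w_t^2}{\|\va_t\|^2}\le67\rho^2,\qquad \max_{t\le m}\|\ve_t\|\le9\rho .
\end{equation}
This proves \eqref{stay}.

{\bf Step 4)} By \eqref{total}, some piece $(t',t'']$ satisfies $\sum_{t'<t\le t''}w_t^2/\|\va_t\|^2\le(9\rho/200)^2$. On this piece, write the solution of \eqref{rec} as the undriven solution plus the driven solution started at zero. Bound the first by (ii) and the second by \eqref{energy}. Then
$$
\|\ve_{t''}\|\le\frac{9\rho}{n}+\frac{9\rho}{200}\le\frac{\rho}{18}.
$$
We already know that fewer than $s$ steps in $(t'',m]$ are wrong. Hence the derivations of \eqref{gain} and \eqref{total} apply to that interval, with $\ve_{t''}$ in place of $\ve_0$. They give
$$
\|\ve_m\|\le9\|\ve_{t''}\|+9\|\vnu\|/\sqrt n\le\rho/2+9\|\vnu\|/\sqrt n,
$$
and \eqref{halve} follows.
\end{proof}

\begin{thm}[Infinite stream]\label{thm2}
Assume that there is no noise. There is an absolute constant $c_1>0$ such that the following hold.
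\begin{itemize}
\item[(a)] Let $\delta>0$ and $t_0:=m\lceil2\log_2n\rceil=O(n\log^3n)$. With probability at least $1-n^{-9}-3\delta\log^{C_1}n$, simultaneously for all $\vx_0$ with $\dist(\vx_0,\vx^*)\le\delta\|\vx^*\|$,
$$
\dist(\vx_t,\vx^*)\le\exp\left(-\frac{c_1(t-t_0)}{n\log n}\right)\dist(\vx_0,\vx^*)\qquad\text{for all }t\ge t_0,
$$
and no step after $t_0$ is wrong for the sign of $\vx^*$ nearer to $\vx_{t_0}$.
\item[(b)] Almost surely, for every $\vx_0\in\mathbb{R}^n$ there is a sign of $\vx^*$ for which only finitely many steps are wrong, and
$$
\limsup_{t\to\infty}\frac1t\log\dist(\vx_t,\vx^*)\le-\frac{c_1}{n\log n}.
$$
\end{itemize}
\end{thm}

\begin{rem}
With independent Gaussian vectors and known signs, a step multiplies the mean squared error by exactly $1-1/n$. The rate above is within a factor $O(\log n)$ of this. The logarithm comes only from the linear estimate of Lemma \ref{lem-lin}, because after the last wrong step the error is propagated by $\Phi$ alone. Part (b) gives no bound on the time of that step.
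\end{rem}

\begin{proof}[Proof of Theorem \ref{thm2}]
We need two more lemmas for the noiseless iteration. They are proved in Appendices \ref{app-tail} and \ref{app-steer}.

\begin{lem}\label{lem-tail}
Let $\eta>0$ and $\beta_t:=n^{-\lfloor t/(2m_0)\rfloor/2}$. There is an event, determined by $\va_1,\va_2,\ldots$ and of probability at least $1-3n^{-10}-\eta n^2$, on which the following holds for both signs of $\vx^*$. Whenever $\|\ve_0\|\le\eta$, no step is wrong and $\|\ve_t\|\le\beta_t\|\ve_0\|$ for all $t$.
\end{lem}

\begin{lem}\label{lem-steer}
For every $R>0$ there is a set $\mathcal H_R$ of sequences with $\Pp((u_1,u_2,\ldots)\in\mathcal H_R)>0$ and the following property. If $(u_1,u_2,\ldots)\in\mathcal H_R$, all $\va_t$ are nonzero, and $\|\vx_0\|\le R$, then for some sign of $\vx^*$ only finitely many steps are wrong. This is so for all values of $(u_t)_{t\le0}$.
\end{lem}

(a) For $0\le j<t_0/m$, apply Theorem \ref{thm1} to the steps in $(jm,(j+1)m]$, with radius $2^{-j}\delta$. On the intersection of these events,
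$$
\dist(\vx_{t_0},\vx^*)\le n^{-2}\dist(\vx_0,\vx^*).
$$
Then apply Lemma \ref{lem-tail} from time $t_0$, with $\eta=\delta n^{-2}$. The failure probabilities add up to at most $n^{-9}+3\delta\log^{C_1}n$. The stated rate follows from $\beta_t\le\sqrt n\exp(-t\log n/(4m_0))$, on choosing $c_1$ so that $c_1/(n\log n)\le\log n/(4m_0)$.

(b) Call the intervals $(2jm_0,(2j+1)m_0]$, $j\ge0$, the even blocks. They involve disjoint sets of samples, so their products of projections are independent. Lemma \ref{lem-lin} and stationarity then give $\E\|\Phi_{t,k}\|\le2^{-\lfloor(t-k)/(2m_0)\rfloor}$.

By \eqref{iter}, $\|\vx_t-\Pi_t\vx_{t-1}\|=y_t/\|\va_t\|\le1$. Therefore
$$
\|\vx_t\|\le\|\vx_0\|+Z_t,\qquad Z_t:=\sum_{k=1}^t\|\Phi_{t,k}\|,\qquad \E Z_t\le4m_0 .
$$
By Fatou's lemma, $\liminf_tZ_t<\infty$ almost surely. Fix a positive integer $R_0$, and let
$$
\mathcal A:=\bigcup_{t,R\in\mathbb{N}}\left\{R_0+Z_t\le R,\ (u_{t+1},u_{t+2},\ldots)\in\mathcal H_R\right\}.
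$$
On $\{R_0+Z_t\le R\}$ we have $\Pp(\mathcal A\mid\mathcal F_t)\ge\Pp((u_1,u_2,\ldots)\in\mathcal H_R)$. Hence $\limsup_t\Pp(\mathcal A\mid\mathcal F_t)>0$ almost surely. L\'evy's zero-one law says that $\Pp(\mathcal A\mid\mathcal F_t)\to\mathbb{I}_{\mathcal A}$, so $\Pp(\mathcal A)=1$.

On $\mathcal A$, every trajectory with $\|\vx_0\|\le R_0$ has finitely many wrong steps for some sign of $\vx^*$. Intersecting over $R_0$ covers all initial points. For each trajectory there is then a time $t'$ with $\ve_t=\Phi_{t,t'}\ve_{t'}$ for $t\ge t'$. By the strong law of large numbers, the even blocks whose product has norm at most $1/n$ have asymptotic frequency above $1/2$. So the rate is at least $\log n/(4m_0)$.
\end{proof}

\begin{thm}[One-pass recovery]\label{thm3}
Assume that there is no noise, and let $0<\gamma<1$. There is a block length $T$, depending only on $n$ and $\gamma$, for which the following holds with probability at least $1-\gamma-n^{-9}$. For every $0<\theta<1$, the iterate of Algorithm \ref{alg} satisfies $\dist(\vx,\vx^*)\le\theta\|\vx^*\|$ whenever the total number of measurements received is at least
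$$
\gamma^{-5}n\log^{C}n+Cn\log n\,\log(1/\theta).
$$
\end{thm}

\begin{proof}
The next lemma is proved in Appendix \ref{app-init}.

\begin{lem}\label{lem-init}
Let $0<\delta<1$ and $T=\lceil C_3\delta^{-5}n\log n\rceil$, where $C_3$ is a large enough absolute constant. Without noise, the point $\vx_0$ of Algorithm \ref{alg} satisfies $\dist(\vx_0,\vx^*)\le\delta\|\vx^*\|$ with probability at least $1-3\delta$.
\end{lem}

Take $\delta=\gamma/(6\log^{C_1}n)$. The initialization uses at most $k(T+n)$ measurements. Apply Theorem \ref{thm2}(a) to the remaining stream, and note that $k(T+n)+t_0\le\gamma^{-5}n\log^Cn$.
\end{proof}

\section{Conclusion}

For real signals and white Gaussian input, Kaczmarz phase retrieval converges linearly on a delay line, where successive sensing vectors share all but one sample and the row order is fixed. Near the solution, wrong signs cannot sustain themselves, because a sweep spreads a sparse disturbance away from its support. Three questions remain open here: whether the uniform neighborhood can have constant radius, how long the transient from an arbitrary point lasts, and whether the results extend to complex signals.

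\section{Appendix}

We use the following standard inequality. If $\vu$ is a standard Gaussian vector, $H$ is a complex matrix and $x\ge1$, then
\begin{equation}\label{hw}
\Pp\left(|\vu^\T H\vu-\tr H|>Cx\|H\|_{\rm F}\right)\le4{\rm e}^{-x}.
\end{equation}
In particular, for each $t$,
\begin{equation}\label{norms}
\Pp\left(|G_{tt}-1|>Cn^{-1/2}\log n\right)\le n^{-40}.
\end{equation}

\subsection{Proof of Lemma \ref{lem-lin}}\label{app-lin}

Consider $2n$ steps of \eqref{rec} with $\vw=0$, and form $A,G,B$ from these steps. Let $\mathcal G$ be the event that $\|A\|^2\le Cn\log n$ and $\min_tG_{tt}\ge2/3$. The matrix $A$ is a submatrix of a Gaussian circulant of order $3n$, whose eigenvalues are Gaussian with variance $3n$. Together with \eqref{norms}, this gives $\Pp(\mathcal G^c)\le n^{-30}$. We claim that for every $\mathcal F_0$-measurable $\ve_0$,
\begin{equation}\label{oneblock}
\E\left(\|\ve_{2n}\|^2\,\mathbb{I}_{\mathcal G}\mid\mathcal F_0\right)\le\left(1-\frac c{\log n}\right)\|\ve_0\|^2 .
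\end{equation}

Condition on $\mathcal F_0$, assume $\|\ve_0\|=1$, and denote its entries by $e(0),\ldots,e(n-1)$. Set $v_k:=\va_k^\T\ve_0$ for $n<k\le2n$, and $v_k:=0$ for $k\le n$. Let $\vh_l:=\frac1n\sum_{k\ge l}v_k\va_k$. Since $B\vxi=-A\ve_0$,
\begin{equation}\label{dual}
\|\vv\|^2=-(B^\T\vv)^\T\vxi,\qquad (B^\T\vv)_l=\va_l^\T\vh_l .
\end{equation}
The vectors $\va_k$ with $k>n$ are independent of $\mathcal F_0$. We make three moment estimates that involve only these vectors.

First, $\E\|\vv\|^2=n$ and $\E\|\vv\|^4\le3n^2$. By the Paley--Zygmund inequality, $\|\vv\|^2\ge n/2$ with probability at least $1/12$.

Second, entry $i$ of $\vh_{n+1}$ is $\frac1n\sum_{k,j}u_{k-i}u_{k-j}e(j)$. It has mean $e(i)$ and variance at most $2/n$. So $\E\|\vh_{n+1}\|^2\le3$.

Third, for $l>n$,
$$
\va_l^\T\vh_l=\frac1n\sum_{k=l}^{2n}\ \sum_{i,j=0}^{n-1}u_{l-i}\,u_{k-i}\,u_{k-j}\,e(j).
$$
By the Wick expansion, the second moment of a cubic Gaussian form is at most six times the squared Frobenius norm of its coefficient tensor, plus the squared norm of the sum of its three partial traces. The map $(k,i,j)\mapsto(l-i,k-i,k-j)$ is injective, so the Frobenius norm is at most one. The partial traces are the linear forms
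$$
\sum_ju_{l-j}e(j),\qquad \frac{2n-l+1}n\sum_iu_{l-i}e(i),\qquad \frac1n\sum_i\sum_ku_{k-i}\,e(k-l+i),
$$
where $e(\cdot)$ is zero outside its range. Each has norm at most one, the last by the triangle inequality in $i$. Thus $\E(\va_l^\T\vh_l)^2\le15$.

By Markov's inequality, with probability at least $1/12-2/50>1/25$,
$$
\|\vv\|^2\ge n/2,\qquad\|\vh_{n+1}\|^2\le150,\qquad\sum_{l>n}(\va_l^\T\vh_l)^2\le750n .
$$
Suppose that $\mathcal G$ also holds. As $\vh_l=\vh_{n+1}$ for $l\le n$, we get $\|B^\T\vv\|^2\le Cn\log n$. Then \eqref{dual} gives $\|\vxi\|^2\ge cn/\log n$, and \eqref{energy} gives
$$
1-\|\ve_{2n}\|^2=\frac1n\sum_tG_{tt}\xi_t^2\ge\frac c{\log n}.
$$
Since $\|\ve_{2n}\|\le1$ always, \eqref{oneblock} follows.

Iterate \eqref{oneblock} over $\lceil C_0\log^2n\rceil$ blocks, and sum over an orthonormal basis of initial vectors. Let $\mathcal G'$ be the event that $\mathcal G$ holds in all these blocks. For large $C_0$,
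$$
\E\left(\|\Phi_{m_0,0}\|_{\rm F}^2\,\mathbb{I}_{\mathcal G'}\right)\le n^{1-cC_0}\le n^{-30}.
$$
Markov's inequality and a union bound for $\mathcal G'$ complete the proof.

\subsection{Matrices That Are Local in Frequency}\label{app-local}

This subsection prepares the proof of Lemma \ref{lem-sparse}. Let $N$ be odd, and let $\vu$ be a standard Gaussian vector indexed by $\mathbb{Z}_N$. Define
$$
\vf_\omega(k):=N^{-1/2}{\rm e}^{2\pi{\rm i}\omega k/N},\qquad\zeta_\omega:=\vf_\omega^*\vu .
$$
Then $\zeta_1,\ldots,\zeta_{(N-1)/2}$ are independent standard complex Gaussian variables, and $\zeta_{-\omega}=\bar\zeta_\omega$. Let $V$ be the cyclic shift and $M:=\diag({\rm e}^{2\pi{\rm i}k/N})$, so that $M\vf_\omega=\vf_{\omega+1}$.

An $N\times N$ matrix $X=X(\vu)$ is \emph{covariant} if $X(V\vu)=VX(\vu)V^{-1}$. It is \emph{$r$-local} if there are measurable functions $F_j$, not depending on $\omega$, such that
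$$
\vf_{\omega+j}^*X\vf_\omega=F_j(\zeta_{\omega-r},\ldots,\zeta_{\omega+r})\qquad(|j|\le r),
$$
and all its other entries in the Fourier basis vanish. The product of an $r$-local and an $r'$-local matrix is $(r+r')$-local. The adjoint of an $r$-local matrix is $2r$-local. Finally, put
$$
\|X\|_{(s)}:=\max_{|\cS|\le s}\|X_{\cS\cS}\|,
$$
where the submatrices are taken in the standard basis.

\begin{lem}\label{lem-local}
Let $1\le r\le N/10$ and $1\le s\le N$. Suppose that $X$ is covariant and $r$-local, and that $\|X\|\le\Lambda$ for every $\vu$. Let $\lambda:=N^{-1}\E\tr X$. With probability at least $1-Cr^2\exp(-\log^2N)$,
$$
\|X-\lambda I\|_{(s)}\le C\Lambda r^2\sqrt{s/N}\,\log^2N .
$$
\end{lem}

\begin{proof}
We use the following estimate of Rudelson and Vershynin \cite{rv}, see also \cite[Chapter 12]{fr}. For independent uniform signs $\sigma_\omega$,
$$
\E\Big\|\sum_\omega\sigma_\omega\vf_\omega\vf_\omega^*\Big\|_{(s)}\le C\sqrt{s/N}\,\log^2N .
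$$
Let $\eta_\omega$ be independent, centered, real and bounded by $2\Lambda$. By symmetrization and the contraction principle, the same estimate holds for $\eta_\omega$ with an extra factor $4\Lambda$.

A unit vector $\vv$ with at most $s$ nonzero entries satisfies
\begin{equation}\label{flat}
|\vf_\omega^*\vv|\le\sqrt{s/N}\quad\text{for all }\omega.
\end{equation}
Hence the convex function $(\eta_\omega)\mapsto\|\sum_\omega\eta_\omega\vf_\omega\vf_\omega^*\|_{(s)}$ is $\sqrt{s/N}$-Lipschitz. By Talagrand's inequality \cite{tal}, a convex $\ell$-Lipschitz function of independent variables bounded by $a$ exceeds its mean by $Ca\ell x$ with probability at most $C{\rm e}^{-x^2}$. Therefore
\begin{equation}\label{rvtail}
\Big\|\sum_\omega\eta_\omega\vf_\omega\vf_\omega^*\Big\|_{(s)}\le C\Lambda\sqrt{s/N}\,\log^2N
\end{equation}
with probability at least $1-C\exp(-\log^2N)$. Complex $\eta_\omega$ are covered by taking real and imaginary parts.

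By covariance, $\E X$ commutes with $V$, so it is diagonal in the Fourier basis. Call $\omega$ regular if $[\omega-r,\omega+r]$ lies in $\{1,\ldots,(N-1)/2\}$ or in the negative of this set. All but $4r+1$ frequencies are regular. For regular $\omega$, the arguments of $F_0$ are independent standard complex Gaussians. So $\E\vf_\omega^*X\vf_\omega$ has a common value $\lambda_0$, and $|\lambda-\lambda_0|\le C\Lambda r/N$.

Put $\eta_{j,\omega}:=\vf_{\omega+j}^*(X-\lambda_0I)\vf_\omega$. These variables are bounded by $2\Lambda$, they are centered for regular $\omega$, and
$$
X-\lambda_0I=\sum_{|j|\le r}M^j\sum_\omega\eta_{j,\omega}\vf_\omega\vf_\omega^* .
$$
The diagonal unitary factors $M^j$ do not affect $\|\cdot\|_{(s)}$. By \eqref{flat}, the irregular frequencies contribute at most $C\Lambda r^2s/N$. Divide the regular frequencies into $2(2r+1)$ classes, according to their sign and their residue modulo $2r+1$. For fixed $j$, the variables $\eta_{j,\omega}$ within one class are independent. Applying \eqref{rvtail} to each $j$ and each class proves the lemma.
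\end{proof}

\subsection{Proof of Lemma \ref{lem-sparse}}\label{app-sparse}

We approximate $B^{-1}$, in its action on sparse vectors, by a matrix to which Lemma \ref{lem-local} applies. Three sharp cutoffs are in the way: the ends of the record, the triangular truncation, and the ends of the delay line. They are removed in this order. Below, $o(1)$ denotes a quantity bounded by a deterministic sequence that tends to zero as $n\to\infty$.

{\bf Step 1) A periodic model.} Let $N:=2\lceil m\log n\rceil+1$, so that $m\log N\le N\le Cn\log^3n$. Extend $u_{2-n},\ldots,u_{N+1-n}$ periodically. This leaves $\va_1,\ldots,\va_m$ unchanged. In this proof, $G,D,L,B$ are the $N\times N$ matrices formed from the periodic vectors $\va_1,\ldots,\va_N$. By triangularity, the leading $m\times m$ block of $I-DB^{-1}$ is the original $K$. We have
$$
G=UPU^\T,\qquad U_{ki}:=u_{k-i}/\sqrt n,\qquad U\vf_\omega=\sqrt{N/n}\,\zeta_\omega\vf_\omega,
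$$
where $P$ is the diagonal indicator matrix of $\{0,\ldots,n-1\}\subset\mathbb{Z}_N$.

Set
$$
\Gamma:=\frac Nn\log^2n,\quad\Lambda:=\log^7n,\quad b:=\lceil\Lambda^5\rceil,\quad d:=\lceil\Lambda^3\rceil,\quad s:=\lfloor n/\Lambda^{42}\rfloor .
$$
Note that $\Gamma\log n=o(\Lambda)$. By \eqref{norms} and the Gaussian tail bound, with probability at least $1-n^{-30}$,
\begin{equation}\label{basic}
\|D-I\|=o(1),\qquad\max_\omega|\zeta_\omega|\le\log n .
\end{equation}
This already gives the first claim of the lemma.

Let $q:=N^{-2/N}$. Define $\psi$ on $\mathbb{Z}_N$ by $\psi(k):=q^k$ for $0\le k<N$, and let $Q:=\diag(q,\ldots,q^N)$. The periodic substitute for $B$ is
\begin{equation}\label{B0}
B_0:=\big(\psi(k-l)G_{kl}\big)_{k,l}=Q\left(B+N^{-2}L^\T\right)Q^{-1}.
\end{equation}
Write $\psi(k)=\sum_{|j|<N/2}\psi_j{\rm e}^{2\pi{\rm i}jk/N}$. Summing a geometric series gives
\begin{equation}\label{psi}
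\psi_j=\frac{1-N^{-2}}{N(1-q{\rm e}^{-2\pi{\rm i}j/N})},\qquad
{\rm Re}\,\psi_j\ge\frac{1-N^{-2}}{2N},\qquad|\psi_j|\le\frac C{1+|j|}.
\end{equation}
Since $\sum_j\psi_j=\psi(0)=1$,
$$
B_0=I+\sum_j\psi_jM^j(G-I)M^{-j}.
$$

{\bf Step 2) Smoothing the triangular cutoff.} Define
$$
B_1:=I+\sum_{|j|\le b}\psi_jM^j(UPU^\T-I)M^{-j}.
$$
We have $P=\sum_jp_jM^j$, with $p_0=n/N$ and $|p_j|\le C/(1+|j|)$ for $|j|<N/2$. Consequently,
$$
\vf_\omega^*(B_0-B_1)\vf_{\omega'}=\frac Nn\,p_{\omega-\omega'}\sum_{|j|>b}\psi_j\left(\zeta_{\omega-j}\bar\zeta_{\omega'-j}-\mathbb{I}_{\omega=\omega'}\right).
$$
The last sum is a centered quadratic form in $\vu$. Its matrix has Frobenius norm $(\sum_{|j|>b}|\psi_j|^2)^{1/2}\le Cb^{-1/2}$. By \eqref{hw}, with probability at least $1-n^{-30}$, all $N^2$ of these sums are at most $Cb^{-1/2}\log n$ in modulus. Bounding the absolute row and column sums, we obtain
\begin{equation}\label{B01}
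\|B_0-B_1\|\le C\Gamma b^{-1/2}=o(1).
\end{equation}

{\bf Step 3) A local approximate inverse.} Let $\kappa$ be the Fej\'er kernel of degree $b$ on $\mathbb{Z}_N$, normalized to have sum one. It satisfies $0\le\kappa(k)\le N/(4bk^2)$ for $0<|k|<N/2$. So its mass outside $|k|\le h:=\lceil N/\sqrt b\rceil$ is at most $b^{-1/2}/2$.

Identify diagonal matrices with functions on $\mathbb{Z}_N$. Let $\mathcal J$ be the set of points within distance $2h$ of $\{0,n-1\}$, and put
$$
\tilde P:=\kappa*P,\qquad\Delta:=b^{-1/2}+2\,\kappa*\mathbb{I}_{\mathcal J}.
$$
Both are linear combinations of the $M^j$ with $|j|\le b$, and $0\le\tilde P\le1$. At points farther than $h$ from $\{0,n-1\}$ we have $|P-\tilde P|\le b^{-1/2}$. At all other points $\Delta\ge1$. Hence
\begin{equation}\label{major}
(P-\tilde P)^2\le\Delta\le3,\qquad N^{-1}\tr\Delta\le Cb^{-1/2}.
\end{equation}

In the rest of Steps 3 and 4, replace each $\zeta_\omega$ in the diagonalization of $U$ by $\zeta_\omega\mathbb{I}_{|\zeta_\omega|\le\log n}$. This changes nothing on the event \eqref{basic}. The new $U$ is real and $0$-local, it satisfies $U(V\vu)=VU(\vu)$, and $\|U\|^2\le\Gamma$ for every $\vu$. Define
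$$
B_2:=I+\sum_{|j|\le b}\psi_jM^j(U\tilde PU^\T-I)M^{-j}.
$$
This matrix is $3b$-local and has norm at most $\Lambda$. It is covariant, because $M$ and $V$ commute up to a scalar of modulus one.

The matrices $UPU^\T$ and $U\tilde PU^\T$ are positive semidefinite. By \eqref{psi},
\begin{equation}\label{accr}
\frac{B_i+B_i^*}2\succeq\Big(\sum_{|j|>b}{\rm Re}\,\psi_j\Big)I\succeq\frac13I,\qquad i=1,2 .
\end{equation}
It follows that $\|B_i^{-1}\|\le3$ and $\|I-B_2/(3\Lambda^2)\|^2\le1-1/(9\Lambda^2)$. So the truncated Neumann series
$$
R:=\frac1{3\Lambda^2}\sum_{i=0}^{d-1}\left(I-\frac{B_2}{3\Lambda^2}\right)^i
$$
satisfies, for every $\vu$,
\begin{equation}\label{neumann}
\|I-B_2R\|\le{\rm e}^{-\Lambda/18},\qquad\|R\|\le6 .
\end{equation}
It is covariant and $3bd$-local.

{\bf Step 4) The ends of the delay line.} The difference $B_1-B_2$ need not be small in operator norm. We show that it is small on the image of sparse vectors under $R$. For $|j|\le b$, let
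$$
Y_j:=R^*M^jU\Delta U^\T M^{-j}R .
$$
These matrices are covariant and $12bd$-local. By \eqref{major} and \eqref{neumann},
$$
\|Y_j\|\le108\,\Gamma\le\Lambda,\qquad0\le N^{-1}\tr Y_j\le C\Gamma b^{-1/2}.
$$
Apply Lemma \ref{lem-local} to $R$ and to every $Y_j$, with $r=12bd$. The error term in that lemma is at most $\Lambda^{18}\sqrt{s/N}\le\Lambda^{-3}$. Thus, with $\lambda:=N^{-1}\E\tr R$ and with probability at least $1-n^{-30}$,
\begin{equation}\label{RY}
\|R-\lambda I\|_{(s)}\le\Lambda^{-3},\qquad\max_{|j|\le b}\|Y_j\|_{(s)}\le C\Gamma b^{-1/2}+\Lambda^{-3}.
\end{equation}
For every unit vector $\vv$ with at most $s$ nonzero entries, \eqref{psi}, \eqref{major} and \eqref{RY} give
\begin{align}
\|(B_1-B_2)R\vv\|&\le\sum_{|j|\le b}|\psi_j|\,\|U\|\,\big\|(P-\tilde P)U^\T M^{-j}R\vv\big\|\nonumber\\
&\le C\sqrt\Gamma\,\log n\,\max_{|j|\le b}(\vv^*Y_j\vv)^{1/2}
\le\Lambda b^{-1/4}+\Lambda^{-1/2}=o(1).\label{B12}
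\end{align}

{\bf Step 5) Return to the sweep.} Assume \eqref{basic}, \eqref{B01} and \eqref{RY}. By \eqref{B01} and \eqref{accr}, $\|B_0^{-1}\|\le4$. Also,
$$
B_0^{-1}-R=B_0^{-1}\big[(I-B_2R)-(B_0-B_1)R-(B_1-B_2)R\big].
$$
By \eqref{B01}, \eqref{neumann} and \eqref{B12}, the right side is $o(1)$ on unit vectors with at most $s$ nonzero entries. With \eqref{RY}, this gives $\|B_0^{-1}-\lambda I\|_{(s)}=o(1)$.

On a set $\cS\subset\{1,\ldots,m\}$, conjugation by $Q$ increases norms by a factor of at most $q^{-m}\le{\rm e}^2$. So \eqref{B0} shows that, uniformly over such sets with $|\cS|\le s$,
$$
\left\|\big((B+N^{-2}L^\T)^{-1}\big)_{\cS\cS}-\lambda I\right\|=o(1).
$$
Since $B+B^\T=G+D\succeq\frac23I$, we have $\|B^{-1}\|\le3$. Moreover, $\|L\|\le\|G\|_{\rm F}\le\tr G\le2N$. Dropping $N^{-2}L^\T$ therefore changes the inverse by $O(1/N)$, and
$$
\left\|(B^{-1})_{\cS\cS}-\lambda I\right\|=o(1).
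$$
For $\cS=\{1\}$, the entry is $1/G_{11}=1+o(1)$. Hence $\lambda=1+o(1)$. Finally, $K_{\cS\cS}=I-D_{\cS\cS}(B^{-1})_{\cS\cS}$ has norm $o(1)$, uniformly in $\cS$. This proves the lemma with $C_2=294$.

\subsection{Proof of Lemma \ref{lem-tail}}\label{app-tail}

The products of projections over the blocks $(2jm_0,(2j+1)m_0]$ are independent. By Lemma \ref{lem-lin}, the probability that at least half of the first $j$ of them have norm above $1/n$ is at most $2^jn^{-10j}$. Summing over $j\ge1$, we see that $\|\Phi_{t,0}\|\le\beta_t$ for all $t$ with probability at least $1-3n^{-10}$.

The direction of $\va_t$ is uniform on the sphere, so $\Pp(|z_t|\le x\|\va_t\|)\le x\sqrt n$ for $x>0$. Also, $\sum_{t\ge0}\beta_t\le4m_0$. Hence, except with probability $4m_0\sqrt n\,\eta\le\eta n^2$,
$$
|z_t|>\eta\beta_{t-1}\|\va_t\|\qquad\text{for all }t\ge1 .
$$
Assume both events. If no step before $t$ is wrong, then $\ve_{t-1}=\Phi_{t-1,0}\ve_0$, and so $|\varepsilon_t|<|z_t|$. By \eqref{wrong}, step $t$ is not wrong either. Induction completes the proof.

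\subsection{Proof of Lemma \ref{lem-steer}}\label{app-steer}

We use inputs whose successive sensing vectors are almost parallel. Since $\vx^*\ne0$, there is $\alpha\in(0,1)$ such that $\vg:=(1,\alpha,\ldots,\alpha^{n-1})^\T$ has $\chi:=|\vg^\T\vx^*|>0$. Put
$$
R':=R+n+1,\qquad\eta:=\frac{\chi}{8R'},\qquad\vartheta:=\frac{2^{-n}}{4n^2R'} .
$$

Consider first the input $u_t=\alpha^{-t}(1+\eta\,\mathbb{I}_{n\mid t})$, $t\ge1$. For $t\ge n$, the vectors $\alpha^t\va_t$ run periodically through the columns of $\diag(\vg)({\bf 1}{\bf 1}^\T+\eta I)$. These columns lie within distance $\eta$ of $\vg$ and span $\mathbb{R}^n$. So the product of the projections over one period has norm less than one, and $\|\Phi_{t_1,n}\|<\vartheta$ for some $t_1>n$.

Let $\mathcal O$ be the set of all $(u_1,\ldots,u_{t_1})$ such that
$$
\|\alpha^t\va_t-\vg\|<2\eta\quad(n\le t\le t_1),\qquad\|\Phi_{t_1,n}\|<\vartheta .
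$$
It is open and nonempty, so it has positive probability.

Take any input in $\mathcal O$. A step increases $\|\vx_t\|$ by at most one, so $\|\vx_n\|\le R+n$. Step $n$ makes $|\va_n^\T\vx_n|=|\va_n^\T\vx^*|$. Choose the sign of $\vx^*$ for which $\va_n^\T\ve_n=0$, and note that $\|\ve_n\|\le R'$.

Let $n<t\le t_1$, and suppose that $\va_{t-1}^\T\ve_{t-1}=0$ and $\|\ve_{t-1}\|\le R'$. Then
$$
\alpha^t|\varepsilon_t|=\left|(\alpha^t\va_t-\alpha^{t-1}\va_{t-1})^\T\ve_{t-1}\right|\le4\eta R'<\chi-2\eta\le\alpha^t|z_t| .
$$
So step $t$ is not wrong, $\ve_t=\Pi_t\ve_{t-1}$, and both hypotheses hold at time $t$. By induction, $\|\ve_{t_1}\|\le\vartheta R'$.

By \eqref{energy}--\eqref{split}, a noiseless step at most doubles $\|\ve_t\|$. Therefore $\|\ve_{t_1+n}\|\le1/(4n^2)$. The sensing vectors after time $t_1+n$ are independent of $u_1,\ldots,u_{t_1}$. For these vectors, the event of Lemma \ref{lem-tail} with radius $1/(4n^2)$ has probability at least $1/2$. Its intersection with $\mathcal O$ is the required set $\mathcal H_R$.

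\subsection{Proof of Lemma \ref{lem-init}}\label{app-init}

Write $\vx=\vx^*$. The matrices $W_j$ are independent and have mean $\vx\vx^\T$. Let $E_j:=W_j-\vx\vx^\T$. We first show that
\begin{equation}\label{var}
\E E_j^2\preceq\eta I,\qquad\eta:=Cn/T .
\end{equation}
Fix a unit vector $\vv$, and put $p_t:=\va_t^\T\vv$ and $\vg_t:=z_t^2(p_t\va_t-\vv)$. Then $W_j\vv=\frac1{2T}\sum_{t\in\mathcal I_j}\vg_t$. We have $\|\E\vg_t\|\le2$ and $\E\|\vg_t\|^2\le Cn$. The vectors $\vg_t$ and $\vg_l$ are independent when $|t-l|\ge n$. For $0<|t-l|<n$,
$$
\vg_t^\T\vg_l=z_t^2z_l^2\left(p_tp_l\,\va_t^\T\va_l-p_t^2-p_l^2+1\right).
$$
Here $\va_t^\T\va_l=\vu^\T H\vu$, where $\vu$ collects the samples involved, and $H$ is symmetric with $\|H\|\le1$ and $\tr H=0$. The four variables $z_t,z_l,p_t,p_l$ depend only on $J\vu$, for an orthogonal projection $J$ of rank at most four. Also,
$$
\left|\E(\vu^\T H\vu\mid J\vu)\right|=\left|(J\vu)^\T H(J\vu)-\tr(JH)\right|\le\|J\vu\|^2+4 .
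$$
Hence $|\E\vg_t^\T\vg_l|\le C$. Summing the covariances gives $\E\|E_j\vv\|^2\le Cn/T$, which is \eqref{var}.

Next we follow second moments, in the manner of the analysis of Oja's method in \cite{jain}. The matrices $\Sigma_j:=\E\vv_j\vv_j^\T$ satisfy $\Sigma_0=I$ and
$$
\Sigma_j=(\vx^\T\Sigma_{j-1}\vx)\,\vx\vx^\T+\E(E_j\Sigma_{j-1}E_j).
$$
By \eqref{var} and induction, $\Sigma_j\preceq\eta^jI+\Omega_j$ for positive semidefinite matrices $\Omega_j$ with
$$
\Omega_0=0,\qquad\tr\Omega_j\le\eta^{j-1}+(1+\eta)\tr\Omega_{j-1}.
$$
For large $C_3$ we have $k\eta\le1/4$, and then $n\eta^k\le\eta$. Therefore
$$
\tr\Sigma_k\le n\eta^k+\frac{(1+\eta)^k}{1-\eta}\le1+Ck\eta .
$$
Let $g:=\vx^\T\vv_0$, a standard Gaussian variable. Since $\E(\vv_k\mid\vv_0)=g\vx$,
$$
\E\|\vv_k-g\vx\|^2=\tr\Sigma_k-1\le Ck\eta .
$$
Moreover, $\hat\rho^2$ has mean one and variance at most $4n/T$. Thus, for large $C_3$, each of the inequalities
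$$
|g|>\delta,\qquad\|\vv_k-g\vx\|\le\delta^2/4,\qquad|\hat\rho-1|\le\delta/2
$$
fails with probability at most $\delta$. When all three hold,
$$
\dist(\vx_0,\vx)\le|\hat\rho-1|+\frac{2\|\vv_k-g\vx\|}{|g|}\le\delta .
$$

\end{document}
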